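# LIMITS OF IMPROVING KARMARKAR'S APPROACH BY A SYMMETRIC SELF-CONCORDANT POTENTIAL FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benterki and Bouafia suggested improving the complexity of Karmarkar's algorithm by changing the analytical form of its potential function. We prove a lower bound for this program. Replace $-\sum\log x_i$, in both the potential and the metric, by any symmetric, logarithmically homogeneous, self-concordant barrier on the orthant, with parameter $\nu$. Allow any displacement steps that are at least $\sigma\le\frac12$ and multiply no coordinate by more than $1/\sigma$. We construct a linear program on which halving the objective takes at least $(\sigma n/\nu)^C n$ iterations, where $C$ is an absolute constant. The starting point is not the center of the simplex, but its coordinates are at least $n^{-3}$ and its barrier value is within $n$ of the feasible minimum. For $\nu=O(n)$ and fixed $\sigma$ the bound is linear in $n$, which matches the order of the known upper bound for such starting points.

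**MSC 2000.** 90C05, 90C51, 65K05.

**Keywords.** Linear programming, projective algorithm, potential function, self-concordant barrier, lower bound.

## 1. INTRODUCTION

The analysis of Karmarkar's algorithm [6] rests on the potential function $n\log c^tx-\sum\log x_i$. This function drops by a constant at each iteration, which gives an iteration bound linear in $n$. Padberg [9] and Schrijver [11] refined the argument. Benterki and Bouafia [4] then lengthened Schrijver's step and obtained the bound
$$\frac{n}{1-\log 2+nr^2/10}\log\frac{c^te_n}{\varepsilon},\qquad r=\frac1{\sqrt{n(n-1)}}. \tag{1.1}$$
Their step and Schrijver's have the same limit as $n$ grows. They therefore proposed looking for a potential function of another form that keeps the good properties of Karmarkar's.

The lower bounds we know for this algorithm all concern the logarithmic potential. Anstreicher [2] and McDiarmid [7] found the worst decrease in one iteration with a line search, which is about $0.72$. Anstreicher [3] gave problems that need $\Theta(\log(n/\varepsilon))$ iterations. The closest work to ours is that of Powell [10], who showed that the algorithm with line search can need about $n/20$ iterations on a regular polygon. We borrow the polygon from him. Allamigeon, Gaubert and Vandame [1] proved a lower bound for all self-concordant barriers, but it concerns path-following methods on data of very large size.

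Here we take the good properties of the barrier to be self-concordance, logarithmic homogeneity, and symmetry in the variables. Nesterov and Nemirovskii [8] showed that the first two suffice for Karmarkar's convergence proof. The third says that the numbering of the variables does not matter.

We show that no such barrier with parameter $O(n)$ removes the linear dependence on $n$. This holds for steps that are bounded away from zero and increase the coordinates by a bounded factor, from a starting point with coordinates at least $n^{-3}$. The main difficulty is that the barrier is unknown and may couple all the variables. We overcome it by adding constant variables, chosen so that the barrier is forced to act almost separably on the remaining ones.

Section 2 describes the algorithm with a general potential function. Section 3 constructs the example and proves the lower bound. Section 4 applies it to the steps discussed in [4], and Section 5 concludes.

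## 2. KARMARKAR'S APPROACH WITH A GENERAL POTENTIAL FUNCTION

We consider the problem
$$(PK)\begin{cases}\min c^tx=z^*=0\\ Ax=0\\ x\in S_n=\{x\in\mathbb R^n_+:\ e_n^tx=1\},\end{cases}$$
where $A\in\mathbb R^{m\times n}$ has rank $m$ and $e_n=(1,\dots,1)^t$. The data are real and the arithmetic is exact.

Let $D_x=\{x>0: Ax=0,\ e_n^tx=1\}$. We are given $x^0\in D_x$ with $c^tx^0>0$, so that $c^tx>0$ throughout $D_x$. Unlike [4], we do not require $x^0=e_n/n$, nor that this point be feasible. We write $\mathbf 1_i$ for the $i$-th unit vector and $|\cdot|$ for the Euclidean norm.

### 2.1. Admissible barriers.

**Definition 1.** A convex $C^3$ function $F$ on $\{x\in\mathbb R^n:x>0\}$, tending to $+\infty$ at the boundary, is an *admissible barrier with parameter $\nu$* if:

1. $|D^3F(x)[v,v,v]|\le2\|v\|_x^3$, where $\|v\|_x^2=D^2F(x)[v,v]$;
2. $F(tx)=F(x)-\nu\log t$ for $t>0$;
3. $F$ is invariant under permutations of the coordinates.

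For example, let $E_j$ be the elementary symmetric polynomials and $m_j$ nonnegative integers. By Güler's results on hyperbolic polynomials [5], $-\sum_i\log x_i-\sum_jm_j\log E_j(x)$ is admissible, with $\nu=n+\sum_j jm_j$.

Let $\psi_1(t)=t-\log(1+t)$. The following facts are standard.

**Lemma 2.** [8, Chapter 2 and Appendix 1] *Let $F$ be admissible and $x>0$.*

a) *If $\|v\|_x<1$, then $x+v>0$ and $F(x+v)\le F(x)+DF(x)[v]+\psi_1(-\|v\|_x)$. In particular $|v_i|\le x_i\|v\|_x$ for every $v$.*

b) *If $v\ge0$, then $\|v\|_x\le-DF(x)[v]$.*

c) $|D^3F(x)[v,v',v'']|\le2\|v\|_x\|v'\|_x\|v''\|_x$.

d) *$DF(x)[x]=-\nu$ and $D^2F(x)[x,v]=-DF(x)[v]$.*

Put $u_i(x)=-\partial F(x)/\partial x_i$. Lemma 2 gives
$$\frac1{x_i}\le\|\mathbf 1_i\|_x\le u_i,\qquad \|v\|_x\le\sum_iu_i|v_i|,\qquad\sum_ix_iu_i=\nu. \tag{2.1}$$
In particular, $\nu\ge n$.

### 2.2. The algorithm and its convergence.

For $\mu\ge\nu$, we use the potential function
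$$f(x)=\mu\log c^tx+F(x)-(\mu-\nu)\log e_n^tx.$$
The last term vanishes on $S_n$ and makes $f$ constant along rays. One iteration is
$$\begin{aligned}d^k&=\arg\min\{Df(x^k)[d]:\ Ad=0,\ DF(x^k)[d]=0,\ \|d\|_{x^k}\le1\},\\ x^{k+1}&=\frac{x^k+\beta_kd^k}{e_n^t(x^k+\beta_kd^k)},\end{aligned} \tag{2.2}$$
where the displacement step $\beta_k>0$ satisfies $x^k+\beta_kd^k>0$.

For $\mu=\nu$, this is the generalization of Karmarkar's method in [8, Chapter 4]. For $F=-\sum\log x_i$ and $\mu=n$, it is Karmarkar's algorithm, whose usual step $\alpha$ corresponds to $\beta=\alpha nr$. Padberg's potential $\exp(f/n)$ gives the same direction.

To see that $d^k$ is well defined, let $x^*$ be optimal, $x=x^k$ and $v=x^*+DF(x)[x^*]\,x/\nu$. By Lemma 2,
$$DF(x)[v]=0,\qquad\|v\|_x\le\|x^*\|_x,\qquad Df(x)[v]=DF(x)[x^*]-(\mu-\nu)\le-\|x^*\|_x.$$
So the minimum in (2.2) is at most $-1$, and the minimizer is unique.

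Let $F_*=\min_{D_x}F$. We recall the known upper bound, with its short proof.

**Theorem 3.** (cf. [8], [11]) *If $\mu=\nu$ and $\beta_k=\frac12$ for all $k$, then*
$$\nu\log\frac{c^tx^k}{c^tx^0}\le F(x^0)-F_*-k(1-\log2).$$

*Proof.* Concavity of the logarithm and Lemma 2 a) give
$$f(x^{k+1})-f(x^k)\le-\tfrac12+\psi_1(-\tfrac12)=-(1-\log2).$$
Sum these inequalities and use $F(x^k)\ge F_*$. □

Our lower bound covers the following steps, however they are chosen.

**Definition 4.** Let $0<\sigma\le\frac12$. A run of (2.2) is *$\sigma$-regular* if, for all $k$, $\beta_k\ge\sigma$ and $x^{k+1}\le x^k/\sigma$ componentwise.

For $\beta_k<1$, Lemma 2 a) gives $x^{k+1}\le\frac{1+\beta_k}{1-\beta_k}x^k$. Hence every run with steps in $[\sigma,1-2\sigma]$ is $\sigma$-regular.

## 3. LOWER BOUND ON THE NUMBER OF ITERATIONS

The feasible set will be a regular polygon, with the starting point just inside the inscribed circle. We show that near this circle the direction is almost tangential. A straight tangential step moves outward, so the iterates stay near the boundary, where they can only move slowly.

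Fix an admissible $F$ and $\sigma\in(0,\frac12]$, and put
$$M=\frac{\nu}{\sigma n}\ge2,\qquad W=M^{C_1}.$$
Thus $\nu\le Mn$ and $1/\sigma\le M$. Until Theorem 11 we assume $n\ge W^{C_2}$. Here $C_1$ is a sufficiently large absolute constant, and $C_2$ is a sufficiently large absolute constant chosen after $C_1$.

We write $a\lesssim b$ if $a\le M^Cb$ for an absolute constant $C$ that does not depend on $C_1$ or $C_2$. In particular, a quantity that is $\lesssim W^3n^{-1/10}\log^9n$ is at most $1$ once $C_2$ is large.

### 3.1. The test problem.

Set
$$K=\lfloor n/W\rfloor,\quad \ell=W/K,\quad s_0=\frac{\ell^2}{4M},\quad I=[s_0/2,\,4],\quad\delta=n^{-1/5}.$$
Then $W^2/n\le\ell\le2W^2/n$ and $s_0\ge8n^{-2}$.

For $z\in\mathbb R^2$, $s\in I$ and $\xi\in\mathbb R^J$ with $|\xi|\le\delta$, where $J$ is given below, we define $X(z,s,\xi)\in\mathbb R^n$ by listing its coordinates.

* **Polygon.** For $i\le K$, the $i$-th coordinate is $x_i(z)=1-\omega_i^tz$, where $\omega_i=(\cos\frac{2\pi i}K,\sin\frac{2\pi i}K)^t$.
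* **Ballast.** Let $\Lambda=\lfloor\log_2(8/s_0)\rfloor$. For $j=0,\dots,\Lambda$, there are
$$N_j=\Big\lceil\frac{n}{16(1+\min\{j,\Lambda-j\})^2}\Big\rceil$$
coordinates equal to $2^{j-1}s_0$.
* **Probes.** Let $\bar b_1,\dots,\bar b_J$ be the integer powers of $1+\delta$ in $[2s_0/3,3]$. For each $j\le J$, there are $B=\lfloor n/(4J)\rfloor$ coordinates equal to $b_j=\bar b_j(1+\xi_j)$.
* **Test coordinate.** One coordinate equals $s$.
* All remaining coordinates equal $1$.

Each of the first three families has at most $n/4$ members, so the definition is possible. All coordinates after the $K$-th lie in $I$. Moreover,
$$\Lambda\lesssim\log n,\qquad J\lesssim\delta^{-1}\log n,\qquad 1/B\lesssim\delta^4\log n.$$

For $a\in\mathbb R^2$, let $\hat a=(-\omega_1^ta,\dots,-\omega_K^ta,0,\dots,0)^t$. Then
$$X(z+a,s,\xi)=X(z,s,\xi)+\hat a,\qquad e_n^t\hat a=0.$$
A rotation of $z$ by $2\pi/K$ permutes the coordinates of $X(z,s,\xi)$, so it does not change the value of $F$.

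We use the point $z^0=(0,1-\ell^2)^t$ and the two annuli
$$\mathcal B=\{z:\ 2s_0\le1-|z|\le\ell^2\},\qquad\mathcal B'=\{z:\ s_0\le1-|z|\le2\ell^2\}.$$
At $z=(1-h)(\cos\vartheta,\sin\vartheta)^t$, define a radial vector and a tangential vector by
$$p=-\ell^2(\cos\vartheta,\sin\vartheta)^t,\qquad q=\ell(\sin\vartheta,-\cos\vartheta)^t.$$
Let $\tau_i\in[-\pi,\pi)$ be $2\pi i/K-\vartheta$ modulo $2\pi$, and let $\chi(\tau)=1-(1-h)\cos\tau$. For $i\le K$,
$$x_i(z)=\chi(\tau_i),\qquad\hat p_i=\ell^2\cos\tau_i,\qquad\hat q_i=\ell\sin\tau_i.$$
For $0<h\le1$ and $|\tau|\le\pi$, we have
$$\tfrac1{21}(h+\tau^2)\le\chi(\tau)\le h+\tfrac12\tau^2. \tag{3.1}$$
For the lower bound, use $1-\cos\tau\ge2\tau^2/\pi^2$ when $h\le\frac12$, and $\chi\ge h$ otherwise.

The ballast prevents $F$ from putting a large weight on any coordinate. Part a) below is Schur's classical property of symmetric convex functions.

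**Lemma 5.** a) *If $x>0$ and $x_i\le x_j$, then $u_i(x)\ge u_j(x)$.*

b) *If $x=X(z,s,\xi)$ with $|z|<1$, and $x_i\in I$, then*
$$x_iu_i(x)\lesssim\min\{(x_i/\ell^2)^{1/8},\ x_i^{-1/8},\ \log^2n\}.$$

*Proof.* a) If $x_i=x_j$, then $u_i=u_j$ by symmetry. Otherwise, let $x'$ be $x$ with these two coordinates exchanged. Convexity gives
$$0=F(x')-F(x)\ge-(x_j-x_i)(u_i-u_j).$$

b) Choose $j\in\{0,\dots,\Lambda\}$ with $2^{j-1}s_0\le x_i<2^js_0$. Applying a) and (2.1) to the $j$-th ballast group gives $\nu\ge N_jx_iu_i/2$. Therefore
$$x_iu_i\le32M(1+\min\{j,\Lambda-j\})^2.$$
The three bounds follow from $2^j\le8Mx_i/\ell^2$, $2^{\Lambda-j}\le8/x_i$ and $\Lambda\lesssim\log n$. □

**Lemma 6.** *Let $h=1-|z|\in[s_0,1]$ and $x_i=x_i(z)$. For $\frac34\le\gamma\le2$,*
$$\sum_{i\le K}x_i^{-\gamma}\lesssim Kh^{1/2-\gamma}. \tag{3.2}$$
*If $z\in\mathcal B'$ and $a\in\{p,q\}$, then*
$$|\hat a_i|\lesssim x_i\quad(i\le K),\qquad\sum_{i\le K}\frac{|\hat a_i|}{x_i}\lesssim W\log n. \tag{3.3}$$

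*Proof.* The $\tau_i$ have spacing $2\pi/K$. So for $\gamma>0$,
$$\sum_i(h+\tau_i^2)^{-\gamma}\le2h^{-\gamma}+\frac K{2\pi}\int_{-\pi}^{\pi}(h+\tau^2)^{-\gamma}d\tau.$$
Since $K\sqrt h\ge W/(2\sqrt M)\ge1$, this and (3.1) give (3.2). For $\gamma=\frac12$ they give $\sum_i x_i^{-1/2}\lesssim K\log n$.

On $\mathcal B'$ we have $|\hat p_i|\le\ell^2\lesssim h\le x_i$ and $|\hat q_i|\lesssim\ell\sqrt{x_i}$. As $K\ell=W$, (3.3) follows. □

**Lemma 7.** *For all $z\in\mathcal B'$, $s\in I$ and $|\xi|\le\delta$,*
$$|F(X(z,s,\xi))-F(X(z^0,1,\xi))|\lesssim W\log^3n.$$

*Proof.* By Lemma 5 b), moving the test coordinate from $s$ to $1$ changes $F$ by an amount $\lesssim\log^2n\int_I dt/t\lesssim\log^3n$.

After a rotation by a multiple of $2\pi/K$, we may assume $|\vartheta-\pi/2|\le\pi/K$. Join $z$ to $z^0$ inside $\mathcal B'$ by a radial segment of length at most $\ell^2$ and a circular arc of length at most $\pi/K\le\ell$. Along this path, Lemma 5 b) and (3.3) give
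$$|DF[\hat p]|,\ |DF[\hat q]|\lesssim W\log^3n.$$
Since $|p|=\ell^2$ and $|q|=\ell$, integration proves the claim. □

### 3.2. Separation of the variables.

The next lemma is the main step. The changes of $F$ in Lemma 7 are far smaller than the size of a probe group. For a suitable $\xi$, convexity then keeps the partial derivatives on the probes almost constant. By Lemma 5 a), these determine the partial derivatives on the polygon coordinates up to a small error.

**Lemma 8.** *There are $\xi$ with $|\xi|\le\delta$ and a positive $C^2$ function $U$ on $I$ such that*
$$s^{-2}\le-U'(s)\le U(s)^2,\quad|U''(s)|\le2U(s)^3,\quad sU(s)\lesssim\min\{(s/\ell^2)^{1/8},\log^2n\}, \tag{3.4}$$
*and, for all $z\in\mathcal B'$ and $i\le K$,*
$$|u_i(X(z,1,\xi))-U(x_i(z))|\lesssim\frac{\delta W\log^4n}{x_i(z)}. \tag{3.5}$$

*Proof.* **Choice of $\xi$.** The function $\Psi(\xi)=F(X(z^0,1,\xi))$ is convex on the ball $|\xi|\le\delta$. By (2.1) and $\bar b_j\le2b_j$, we have $\sum_j|\partial_j\Psi|\le2\nu$.

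Fix a maximizer $\xi$ of $\Psi(\xi)-4\nu|\xi|^2/\delta$ on this ball. Comparison with the origin gives $4\nu|\xi|^2/\delta\le2\nu|\xi|$, so $|\xi|\le\delta/2$. Put $\rho=\delta^3\le\delta/2$. Comparison with the two points $\xi\pm\rho\mathbf 1_j$ gives
$$\Psi(\xi+\rho\mathbf 1_j)+\Psi(\xi-\rho\mathbf 1_j)-2\Psi(\xi)\le8\nu\rho^2/\delta. \tag{3.6}$$

**The derivatives on the probes.** Let $z\in\mathcal B'$, $s\in I$ and $\tilde\Psi=F(X(z,s,\cdot))$. By Lemma 7, $E=\max|\tilde\Psi-\Psi|\lesssim W\log^3n$. By convexity, both $\partial_j\Psi(\xi)$ and $\partial_j\tilde\Psi(\xi)$ lie between
$$\frac{\Psi(\xi)-\Psi(\xi-\rho\mathbf 1_j)-2E}{\rho}\quad\text{and}\quad\frac{\Psi(\xi+\rho\mathbf 1_j)-\Psi(\xi)+2E}{\rho}.$$
By (3.6) and $\nu\le M\delta^{-5}$, they differ by at most
$$8\nu\rho/\delta+4E/\rho\lesssim\delta^{-3}W\log^3n.$$

Let $u^{(j)}(z,s)$ be the common value of $u_i(X(z,s,\xi))$ on the $j$-th probe group. Then $\partial_j\tilde\Psi(\xi)=-B\bar b_ju^{(j)}(z,s)$. Dividing by $B$, we obtain
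$$b_j\,|u^{(j)}(z,s)-u^{(j)}(z^0,1)|\lesssim\delta W\log^4n. \tag{3.7}$$

**The function $U$.** Define
$$U(s)=-\frac{\partial}{\partial s}F(X(z^0,s,\xi)).$$
Then $-U'(s)$ is the squared local norm of the unit vector of the test coordinate. So (3.4) follows from (2.1), self-concordance and Lemma 5 b).

Symmetry gives $U(b_j)=u^{(j)}(z^0,b_j)$. Two applications of (3.7) therefore yield
$$b_j\,|u^{(j)}(z,1)-U(b_j)|\lesssim\delta W\log^4n. \tag{3.8}$$

Now $x_i=x_i(z)$ lies in $[s_0,2]$. Let $k$ be the integer with $(1+\delta)^k\le x_i<(1+\delta)^{k+1}$. Take the probes with $\bar b_j=(1+\delta)^{k-1}$ and $\bar b_{j'}=(1+\delta)^{k+3}$. They satisfy
$$(1-5\delta)x_i\le b_j\le x_i\le b_{j'}\le(1+5\delta)x_i.$$
By Lemma 5 a),
$$u^{(j')}(z,1)\le u_i(X(z,1,\xi))\le u^{(j)}(z,1).$$
By (3.4), both $U(b_j)$ and $U(b_{j'})$ differ from $U(x_i)$ by an amount $\lesssim\delta\log^4n/x_i$. Together with (3.8), this proves (3.5). □

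From now on $\xi$ is fixed, and we write $X(z)=X(z,1,\xi)$. With derivatives of $F$ taken at $X(z)$, define
$$Q(a,a')=D^2F[\hat a,\hat a']-\frac1\nu DF[\hat a]\,DF[\hat a'],\qquad a,a'\in\mathbb R^2.$$
The important point of the next lemma is that the bound on $Q(p,q)$ does not grow with $W$.

**Lemma 9.** *There is an absolute constant $C_0>0$, independent of $C_1$ and $C_2$, such that, with $\kappa=M^{C_0}$, every $z\in\mathcal B$ satisfies:*

a) *$|DF[\hat p]|\le\kappa W$ and $|DF[\hat q]|\le\kappa$;*

b) *$W/20\le Q(p,p)\le\kappa W$ and $Q(q,q)\le\kappa W$;*

c) $|Q(p,q)|\le\kappa$.

*Proof.* All sums run over $i\le K$, and $x_i=x_i(z)$.

**Reduction to $U$.** Let $a,a'\in\{p,q\}$. For $0\le t\le\sqrt\delta$, the point $z+ta'$ lies in $\mathcal B'$, and $x_i(z+ta')\ge x_i/2$ by (3.3). Put
$$\varphi(t)=\sum u_i(X(z+ta'))\,\hat a_i,\qquad\tilde\varphi(t)=\sum U(x_i+t\hat a'_i)\,\hat a_i.$$
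By (3.5) and (3.3), $|\varphi-\tilde\varphi|\lesssim\delta W^2\log^5n$.

By Lemma 2 c), (2.1), Lemma 5 b) and (3.3),
$$|\varphi''|\le2\Big(\sum u_i|\hat a_i|\Big)\Big(\sum u_i|\hat a'_i|\Big)^2\lesssim W^3\log^9n.$$
The same bound holds for $\tilde\varphi''$, by (3.4). Taylor's formula for $\varphi-\tilde\varphi$ on $[0,\sqrt\delta]$ now gives
$$|\varphi'(0)-\tilde\varphi'(0)|\lesssim\sqrt\delta\,W^3\log^9n.$$
Since $\sqrt\delta=n^{-1/10}$, we conclude that
$$\Big|DF[\hat a]+\sum U(x_i)\hat a_i\Big|\le1,\qquad\Big|D^2F[\hat a,\hat a']+\sum U'(x_i)\hat a_i\hat a'_i\Big|\le1. \tag{3.9}$$

**The sums of order $W$.** Put $y(\tau)=\chi(\tau)/\ell^2$ and $y_i=y(\tau_i)$. By (3.1), $1+(\tau/\ell)^2\lesssim y(\tau)$. By (3.4), at the argument $\chi(\tau)$,
$$U\lesssim\ell^{-2}y^{-7/8},\qquad|U'|\lesssim\ell^{-4}y^{-7/4},\qquad|U''|\lesssim\ell^{-6}y^{-21/8}. \tag{3.10}$$
Also $|\hat p_i|\le\ell^2$ and $|\hat q_i|\lesssim\ell^2y_i^{1/2}$. By (3.2), $\sum y_i^{-\gamma}\lesssim W$ for $\frac34\le\gamma\le2$. Hence
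$$\sum U(x_i)|\hat p_i|\lesssim W,\qquad\sum|U'(x_i)|\hat p_i^2\lesssim W,\qquad\sum|U'(x_i)|\hat q_i^2\lesssim W. \tag{3.11}$$

At least $W/4$ indices satisfy $|\tau_i|\le\ell$. For each of them, $x_i\le\frac32\ell^2$ and $\cos^2\tau_i\ge\frac9{10}$. So (3.4) gives
$$-\sum U'(x_i)\hat p_i^2\ge\sum\hat p_i^2/x_i^2\ge W/10. \tag{3.12}$$

**The sums that cancel.** The functions
$$G_1(\tau)=\ell\,U(\chi(\tau))\sin\tau,\qquad G_2(\tau)=\ell^3U'(\chi(\tau))\sin\tau\cos\tau$$
are $C^1$, odd and $2\pi$-periodic. Their integrals over a period vanish. Comparing each $G_j(\tau_i)$ with the mean of $G_j$ on $[\tau_i,\tau_i+2\pi/K]$, we get
$$\Big|\sum_iG_j(\tau_i)\Big|\le\int_{-\pi}^\pi|G_j'(\tau)|\,d\tau.$$
Since $|\chi'|\le|\sin\tau|$ and $\sin^2\tau\lesssim\ell^2y$, (3.10) gives
$$|G_1'|\le\ell\,(|U'|\sin^2\tau+U)\lesssim\ell^{-1}y^{-3/4},$$
$$|G_2'|\le\ell^3(|U''|\sin^2\tau+|U'|)\lesssim\ell^{-1}y^{-3/4}.$$
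The integral of $\ell^{-1}(1+(\tau/\ell)^2)^{-3/4}$ over $\mathbb R$ is an absolute constant. Therefore
$$\Big|\sum U(x_i)\hat q_i\Big|\lesssim1,\qquad\Big|\sum U'(x_i)\hat p_i\hat q_i\Big|\lesssim1. \tag{3.13}$$

Part a) follows from (3.9), (3.11) and (3.13). It implies $|DF[\hat a]DF[\hat a']|/\nu\lesssim W^2/n$, so this term of $Q$ is at most $1$ in absolute value. Parts b) and c) then follow from (3.9) and (3.11)–(3.13). □

### 3.3. Slow convergence.

The number $\Sigma=e_n^tX(z)$ does not depend on $z$, and $\Sigma\le4n$. The vectors $X(z)$ span a space of dimension three. Let $A$ be an $(n-3)\times n$ matrix with this kernel, and let $c=\mathbf 1_K$.

The feasible set of $(PK)$ is then $\{X(z)/\Sigma:z\in P\}$, where
$$P=\{z\in\mathbb R^2:\ \omega_i^tz\le1,\ i\le K\}.$$
The objective equals $(1-z_1)/\Sigma$, so the optimal value is $0$. We start from $x^0=X(z^0)/\Sigma$ and write $x^k=X(z^k)/\Sigma$.

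**Lemma 10.** *Consider a $\sigma$-regular run with any $\mu\ge\nu$. If $|z^k|\ge1-\ell^2$ and $|z^k_1|\le\frac12$, then:*

a) $|z^{k+1}-z^k|\le2M\ell$;

b) $|z^{k+1}|\ge1-\ell^2$.

*Proof.* Write $z=z^k$ and $\Delta=z^{k+1}-z$.

**a)** Since $0<x^{k+1}\le Mx^k$, we have $|x_i^{k+1}-x_i^k|\le Mx_i^k$ for all $i$. Hence both points $z\pm\Delta/M$ belong to $P$. Every point of $P$ has squared norm at most $1+\tan^2(\pi/K)\le1+\ell^2$. By the parallelogram identity,
$$|\Delta|^2/M^2\le1+\ell^2-|z|^2\le3\ell^2.$$

**b)** Suppose first that $1-|z|<2s_0$. Choose $\omega_i$ at an angle of at most $\pi/K$ from $z$. Then
$$x_i(z)\le2s_0+\frac{\pi^2}{2K^2}\le\frac{\ell^2}{2M}+\frac{5\ell^2}{W^2}\le\frac{\ell^2}M.$$
Consequently, $1-|z^{k+1}|\le x_i(z^{k+1})\le Mx_i(z)\le\ell^2$.

It remains to treat $z\in\mathcal B$. We show that in this case $|z^{k+1}|\ge|z|$.

Every $d\in\ker A$ has the form $d=\lambda x^k+\hat a/\Sigma$ with $a\in\mathbb R^2$. By homogeneity and Lemma 2 d), the condition $DF(x^k)[d]=0$ means $\lambda=DF[\hat a]/\nu$, with the derivative taken at $X(z)$. Under this condition,
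$$\|d\|_{x^k}^2=Q(a,a),\qquad Df(x^k)[d]=-g(a),\qquad\text{where }g(a)=\frac{\mu a_1}{1-z_1}-DF[\hat a].$$
In particular, $Q$ is positive definite.

Let $a$ and $\lambda$ now correspond to $d^k$. Then $Q(a,a)=1$, and the linear form $Q(a,\cdot)$ is a positive multiple of $g$. Moreover,
$$\Delta=ta,\qquad t=\frac{\beta_k}{1+\beta_k\lambda}.$$
The denominator equals $e_n^t(x^k+\beta_kd^k)>0$. Lemma 2 a), applied to a constant coordinate, gives $\lambda\le1$. Since $\beta_k\ge1/M$, it follows that $t\ge1/(2M)$.

Replace $q$ by $-q$ if necessary, so that $q_1>0$. This does not affect Lemma 9. Since $|z_2|\ge\frac34$, we have $q_1\ge\frac34\ell$. Using $\mu\ell\ge n\ell\ge W^2$, we obtain
$$g(q)\ge\frac{\mu\ell}2-\kappa\ge\frac{\mu\ell}3,\qquad|g(p)|\le2\mu\ell^2+\kappa W.$$
So $\theta=g(p)/g(q)$ satisfies $|\theta|\le6\ell+3\kappa/W\le4\kappa/W$.

Write $a=a_pp+a_qq$. The relation $Q(a,p)=\theta Q(a,q)$ reads
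$$a_p\big(Q(p,p)-\theta Q(p,q)\big)=a_q\big(\theta Q(q,q)-Q(p,q)\big).$$
We take $C_1$ so large that
$$W\ge1600^2M^2\kappa^5. \tag{3.14}$$
By Lemma 9, the bracket on the left is at least $W/40$, and the bracket on the right is at most $5\kappa^2$ in absolute value. Thus
$$|a_p|\le\frac{200\kappa^2}{W}|a_q|\le|a_q|.$$
The triangle inequality for the norm defined by $Q$ then gives $1\le2\sqrt{\kappa W}\,|a_q|$.

Finally, since $|z|\le1$,
$$\begin{aligned}|z+ta|^2&=(|z|-ta_p\ell^2)^2+t^2a_q^2\ell^2\\&\ge|z|^2+t\ell^2\big(ta_q^2-2|a_p|\big)\\&\ge|z|^2+t\ell^2|a_q|\Big(\frac1{4M\sqrt{\kappa W}}-\frac{400\kappa^2}{W}\Big).\end{aligned}$$
The last bracket is nonnegative by (3.14). □

We can now prove the main result.

**Theorem 11.** *There is an absolute constant $C$ with the following property. Let $n\ge4$, let $F$ be an admissible barrier in $n$ variables with parameter $\nu$, and let $0<\sigma\le\frac12$. Then there are a problem $(PK)$ with $m=n-3$ and a point $x^0\in D_x$ with*
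$$x^0\ge n^{-3}e_n,\qquad F(x^0)\le F_*+n, \tag{3.15}$$
*such that, for every $\mu\ge\nu$, every $\sigma$-regular run of (2.2) from $x^0$ satisfies*
$$c^tx^k\ge\tfrac12c^tx^0>0\qquad\text{for all }k\le\Big(\frac{\sigma n}{\nu}\Big)^{C}n.$$

*Proof.* Take $C=\max\{C_1C_2,\ 2C_1+4\}$.

If $n<W^{C_2}$, then $n/M^C<1$ and only $k=0$ is concerned. In this case we use the constraints $x_3=\dots=x_n$, with $c=\mathbf 1_1$ and $x^0=e_n/n$. This point minimizes $F$ on $D_x$, by symmetry and convexity.

If $n\ge W^{C_2}$, we use the problem constructed above. All coordinates of $X(z^0)$ are at least $s_0/2\ge4n^{-2}$, and $\Sigma\le4n$. So $x^0\ge n^{-3}e_n$.

The convex function $F(X(z))$ is invariant under the rotation by $2\pi/K$, so it is minimal at $z=0$. On the segment from $0$ to $z^0$, Lemma 5 b) and (3.2) bound the absolute value of its derivative with respect to $h=1-|z|$ by
$$\sum_{i\le K}u_i\lesssim\sum_{i\le K}x_i^{-9/8}\lesssim Kh^{-5/8}.$$
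Integration gives $F(x^0)-F_*\lesssim K\le n/W$. For large $C_1$, this proves (3.15).

We have $|z^0|=1-\ell^2$ and $z_1^0=0$. By Lemma 10 and induction, for every $k\le1/(4M\ell)$,
$$|z^k|\ge1-\ell^2,\qquad|z_1^k|\le2Mk\ell\le\tfrac12.$$
For these $k$, $c^tx^k/c^tx^0=1-z_1^k\ge\frac12$. It remains to note that
$$\frac1{4M\ell}\ge\frac n{8MW^2}\ge\frac n{M^{C}}.\qquad\square$$

**Remark 12.** Take $\mu=\nu$ and $\beta_k=\frac12$. By Theorem 3, from any point satisfying (3.15), the objective falls below half its initial value within $\lceil6\nu\rceil$ iterations. So for every family of admissible barriers with $\nu=O(n)$, the worst case over such starting points is $\Theta(n)$.

For $\nu=n^{1+o(1)}$ and $\sigma=n^{-o(1)}$, Theorem 11 still gives $n^{1-o(1)}$ iterations. By comparison, the two-stage path-following method of [8, Chapter 3] halves the objective of our example in $O(\sqrt\nu\log\nu)$ Newton steps, with the same barrier and the same starting point.

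## 4. APPLICATION TO KNOWN DISPLACEMENT STEPS

Table 1 lists the steps discussed in [4]. In each case $\beta=\alpha nr$ lies in $[\frac15,\frac35]$. So Theorem 11 applies to all of them with $\sigma=\frac15$, for every admissible barrier.

| Step | $\alpha$ | Bounds on $\beta$ for $n\ge4$ |
|---|---|---|
| Karmarkar | $\frac14$ | $0.25<\beta<0.29$ |
| Padberg | $\frac12$ | $0.50<\beta<0.58$ |
| Schrijver | $\frac1{1+nr}$ | $0.50<\beta<0.54$ |
| Benterki and Bouafia | $\frac{5+nr^2}{5+(5+nr^2)nr}$ | $0.50<\beta<0.56$ |

Table 1. Displacement steps covered by Theorem 11

For the logarithmic barrier, the starting point can also be moved to the center.

**Corollary 13.** *For every $n\ge4$, there is a problem $(PK)$ with $Ae_n=0$ on which Karmarkar's algorithm, started at $e_n/n$ with any step of Table 1, satisfies*
$$c^tx^k\ge\frac{c^te_n}{2n^3}>0\qquad\text{for all }k\le5^{-C}n.$$

*Proof.* Apply Theorem 11 with $F=-\sum\log x_i$, $\mu=\nu=n$ and $\sigma=\frac15$. Let $D_0=\operatorname{diag}(x^0)$. The change of variables $x\mapsto D_0^{-1}x$ alters $F$ only by a constant. So the iterates for the data $(AD_0,D_0c)$, started at $e_n/n$, are $D_0^{-1}x^k/(e_n^tD_0^{-1}x^k)$. By Theorem 11, their objective values satisfy
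$$\frac{c^tx^k}{e_n^tD_0^{-1}x^k}\ge\frac{c^tx^0}{2n^3}=\frac{(D_0c)^te_n}{2n^3}.\qquad\square$$

For $\varepsilon=c^te_n/(4n^3)$, the bound (1.1) is $O(n\log n)$. At this precision, no new analysis of the same algorithm can lower (1.1) by more than a factor $O(\log n)$, whatever potential function the analysis uses.

## 5. CONCLUSION

For symmetric, logarithmically homogeneous, self-concordant barriers with parameter $O(n)$, changing the potential function can improve only the constant in the worst-case cost of halving the objective. This holds for $\sigma$-regular steps with fixed $\sigma$ and for starting points satisfying (3.15). The exponent $C$ in our proof is large, so the result is asymptotic.

The theorem does not cover barriers that are not symmetric or that depend on $A$, very short steps, or unrestricted line searches. It also gives no factor $\log(1/\varepsilon)$ in the lower bound. Finally, a general admissible barrier is not invariant under diagonal scaling, and we do not know whether the linear lower bound holds for all such barriers when the algorithm starts exactly at $e_n/n$.
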